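# Partial Least Squares: the components are unstable but the path is not

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Partial Least Squares (PLS) estimator with $k$ components can react violently to a small change in the data. We show that the polygonal path through all the PLS estimators is nevertheless stable. A perturbation of the design and the response which moves ridge regression by a relative amount $\delta$ moves the PLS path by at most $C/\sqrt{\log(1/\delta)}$. The constant does not depend on the number of components, the dimension or the spectrum, and the rate is optimal. The proof rests on a new extremal inequality for the residual polynomials, in which the degree plays no role. We deduce an explicit linear approximation of PLS and of its estimation risk, valid for every design, signal and noise level. We also show that sample PLS follows population PLS in any dimension, and that PLS computed in finite precision follows the exact path.

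**Keywords:** Partial Least Squares, conjugate gradient, orthogonal polynomials, perturbation, estimation risk, rounding errors.

## 1 Introduction

PLS regression goes back to Wold et al. (1983). It replaces many correlated covariates by a few latent variables built with the help of the response, and it amounts to running the conjugate gradient method on the normal equations. It is a standard tool in chemometrics (Frank and Friedman, 1993) and genomics (Boulesteix and Strimmer, 2007). Since the latent variables depend on the data, a basic question is how an error in the data travels through the iterations.

The usual approach compares the estimator with its noise-free or population version at the same step $k$. Blazère et al. (2014) do so through an explicit formula for the residual polynomials. They need a noise variance of order $1/n$ and a signal bounded below along every eigenvector, and their bound can grow exponentially in $k$. The bounds of Delaigle and Hall (2012) and Castelli et al. (2024) depend on the conditioning of a Krylov basis, and Cook and Forzani (2019) keep $k$ fixed. Some restriction is unavoidable, because conjugate gradient iterates are discontinuous in the data for ill-posed problems (Eicke et al., 1990).

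Another line of work avoids this comparison (Nemirovskii, 1986; Hanke, 1995; Hucker and Reiß, 2024; Hucker et al., 2025). It bounds the risk up to constant factors, but does not say where the estimator lies.

The question also arises in numerical analysis. Rounding errors delay conjugate gradients in the same way as clusters of eigenvalues do (Greenbaum, 1989). Yet experiments suggest that the delayed iterates stay in a narrow tunnel around the exact trajectory (Carson et al., 2024). Stability is known for regular spectral distributions (Chen and Trogdon, 2023). We know of no such result for general spectra.

Here we compare two PLS estimators at equal values of the slope of their residual polynomials at zero, instead of equal values of $k$. This gives a perturbation bound with no assumption on the data, and we prove that its order cannot be improved.

Section 2 defines the PLS path. Section 3 gives its extremal property, and Section 4 the stability theorem and its optimality. Section 5 treats noise, sampling, clustered eigenvalues and rounding. The longer proofs are gathered in Section 7.

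## 2 The framework

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $y_+=\max(y,0)$. The real polynomials of degree at most $k$ form the space $\mathcal P_k$, with $\mathcal P_{-1}=\{0\}$. An integer $m\ge1$ is fixed throughout. The letter $C$ denotes positive constants which depend only on $m$ and may change from line to line.

### 2.2 The regression model

Let $Y=X\beta^*+\varepsilon$, where $X$ is an $n\times p$ matrix and $\beta^*$ lies in its row space. Let $\lambda_i$ be the nonzero eigenvalues of $X^TX$, with left and right singular vectors $u_i,v_i$. Put $p_i=u_i^TX\beta^*$ and $\hat p_i=u_i^TY$.

PLS uses the data only through $A=X^TX$ and $b=X^TY$. More generally, we call *system* a pair $(A,b)$ with $A$ symmetric positive semidefinite and $b$ in its range. Its least squares solution is $\beta_\infty=A^+b$, and its spectral measures are
$$\mu=\sum_i(v_i^Tb)^2\delta_{\lambda_i},\qquad d\nu=x^{-2}\,d\mu .$$

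For a smooth function $R$ with $R(0)=1$, set $f_R(x)=(1-R(x))/x$. Then $f_R(A)b=\beta_\infty-R(A)\beta_\infty$. Writing $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$, we have
$$\|f_R(A)b-\beta_\infty\|=\|R\|_\nu,\qquad \|f_{R_1}(A)b-f_{R_2}(A)b\|=\|R_1-R_2\|_\nu. \tag{1}$$

### 2.3 The PLS path

Let $d$ be the number of atoms of $\mu$. For $0\le k\le d$, the PLS estimator with $k$ components is $\beta_k=f_{Q_k}(A)b$. Here $Q_k$ has degree $k$, satisfies $Q_k(0)=1$, and is orthogonal to $\mathcal P_{k-1}$ in $L^2(\mu)$ (Helland, 1990; Blazère et al., 2014).

We recall some classical facts (Szegő, 1975; Hanke, 1995). The roots of $Q_k$ are simple and positive, and they interlace those of $Q_{k+1}$. Hence $\rho_k=-Q_k'(0)$ increases with $k$. For $k<d$ put
$$g_k^2=\int Q_k^2\,d\mu,\qquad h_k^{-2}=\sum_{j\le k}g_j^{-2},\qquad S_k=h_k^2\sum_{j\le k}g_j^{-2}Q_j .$$
Then $S_k(0)=1$. The reproducing property and the Christoffel–Darboux formula read
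$$\int S_kP\,d\mu=h_k^2P(0)\quad(P\in\mathcal P_k),\qquad Q_k-Q_{k+1}=(\rho_{k+1}-\rho_k)\,xS_k. \tag{2}$$

For $t=(1-\alpha)\rho_k+\alpha\rho_{k+1}$ with $0\le\alpha\le1$, define
$$Q_{[t]}=(1-\alpha)Q_k+\alpha Q_{k+1}=Q_k-(t-\rho_k)\,xS_k .$$
In $L^2(\mu)$ we then have
$$Q_{[t]}\perp\mathcal P_{k-1},\qquad \int Q_{[t]}S_k\,d\mu=(1-\alpha)h_k^2. \tag{3}$$
For $t\ge\rho_d$ set $Q_{[t]}=(1-(t-\rho_d)x)Q_d$. In all cases $Q_{[t]}'(0)=-t$, and by interlacing all roots of $Q_{[t]}$ are positive.

The **PLS path** is $\beta(t)=f_{Q_{[t]}}(A)b$. It runs along the polygon with vertices $\beta_0,\dots,\beta_d=\beta_\infty$ and reaches $\beta_k$ at time $\rho_k$. Its speed $h(t)$ equals $h_k$ on $[\rho_k,\rho_{k+1})$ and $0$ from $\rho_d$ on. The function $h$ is nonincreasing and right-continuous.

The use of $\rho_k$ as a regularization parameter is classical (Nemirovskii, 1986; Hanke, 1995). The interpolation and the time change are those of Hucker and Reiß (2024) and Hucker et al. (2025).

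## 3 A connection between PLS and optimal gradient descent

Let $\mathcal G_t$ be the set of functions
$$R(x)=e^{-\gamma_0x}\prod_{j=1}^N(1-\gamma_jx),\qquad N\ge0,\quad\gamma_j\ge0,\quad\sum_{j=0}^N\gamma_j=t .$$
The vector $f_R(A)b$ is the output of gradient descent from $0$ with steps $\gamma_1,\dots,\gamma_N$, followed by gradient flow for a time $\gamma_0$. The set $\mathcal G_t$ contains $Q_{[t]}$ and does not depend on the data.

**Theorem 3.1.** *For every system, every $t>0$ and every $R\in\mathcal G_t$,*
$$\int (RQ_{[t]})_+\,d\nu\ \ge\ \int Q_{[t]}^2\,d\nu .$$
*Consequently*
$$\|R-Q_{[t]}\|_\nu^2\le2\left(\|R\|_\nu^2-\|Q_{[t]}\|_\nu^2\right). \tag{4}$$

By (1), $\beta(t)$ is the point closest to $\beta_\infty$ among all gradient descents of total step length $t$, whatever their number of steps. Moreover, any descent which does almost as well ends near $\beta(t)$.

The classical optimality of PLS holds at a fixed degree. The absence of any degree in (4) is what lets us compare systems that use different numbers of components.

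## 4 Stability of the PLS path

### 4.1 Main result

Let $(A,b)$ and $(\tilde A,\tilde b)$ be two systems in $\mathbb R^p$. We measure their difference by its effect on ridge regression, with penalties in the sector $\mathcal S=\{z\in\mathbb C:|\arg(z-\frac12)|\le\frac{3\pi}4\}$. Put
$$\Delta(t)=\sup_{z\in\mathcal S}\left\|(A+z/t)^{-1}b-(\tilde A+z/t)^{-1}\tilde b\right\|,\qquad s(t)=t\,\|(I+tA)^{-m}b\| .$$
The scale $s(t)$ is at most $\|\beta_\infty\|$. For $m\ge2$ it is at most $\|(I+tA)^{-1}\beta_\infty\|$, which is the distance from the ridge estimator to $\beta_\infty$.

For $x\ge0$ and $z\in\mathcal S$ we have
$$|x+z|\ge(x+\tfrac12)/\sqrt2\ge(1+x)/3. \tag{5}$$
The resolvent identity therefore gives
$$\Delta(t)\le4t\left(\|b-\tilde b\|+\|A-\tilde A\|\,\|\beta_\infty\|\right). \tag{6}$$

Finally let
$$\omega(s,\Delta)=\frac{s+\Delta}{\sqrt{\log(2+s/\Delta)}},\qquad\omega(s,0)=0 .$$
This function is nondecreasing in both arguments.

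**Theorem 4.1.** *For any two systems and every $t>0$,*
$$\|\beta(t)-\tilde\beta(t)\|\le C\,\omega\big(s(t),\Delta(t)\big).$$

In particular, each perturbed estimator $\tilde\beta_k$ lies within this distance of the point $\beta(\tilde\rho_k)$ of the unperturbed polygon. A small perturbation may change the number of components needed to reach a point, but it hardly changes the points visited.

A qualitative relative of this result is the continuity theorem for Krein strings (Kasahara, 1975). It is proved by compactness and gives no rate.

### 4.2 Optimality

**Theorem 4.2.** *There is a sequence of pairs of systems $(A,b)$, $(A,\tilde b)$, with $A$ positive definite, such that $13\le s(14)\le15$, $\Delta(14)\to0$ and*
$$\inf_{t\ge0}\|\beta(14)-\tilde\beta(t)\|\ge\frac1{4\sqrt{\log(1/\Delta(14))}} .$$

So the order in Theorem 4.1 is exact, even when only the response is perturbed. No other matching of the two paths can improve it.

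Both the time change and the choice of norm are necessary. Take $A=\mathrm{diag}(1,\Lambda)$, $b=(1,0)$ and $\tilde b=(1,\Lambda^{-1/2})$, and let $\Lambda\to\infty$. With $X=A^{1/2}$, the two responses differ by $1/\Lambda$. Yet $\beta_1=(1,0)$ and $\tilde\beta_1\to(\frac12,0)$, so no uniform bound holds at fixed $k$. Also $\|X\beta(\frac14)-X\tilde\beta(\frac14)\|=\frac14$, so a bound in the prediction norm must involve the spectrum. Theorem 4.1 gives one with the factor $\|X\|$.

## 5 Bounds for noise, sampling and rounding

### 5.1 Comparison with noise-free PLS

Let $\hat\beta(t)$ be the path computed from $(X,Y)$, and $\beta^\circ(t)$ the path computed from $(X,X\beta^*)$. The vertices of $\beta^\circ$ are the oracles of Blazère et al. (2014). Denote the bias and the stochastic error of ridge regression by
$$B(t)=\|(I+tX^TX)^{-1}\beta^*\|,\qquad V(t)=\|(X^TX+1/t)^{-1}X^T\varepsilon\| .$$

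**Corollary 5.1.** *For every $X$, $\beta^*$, $\varepsilon$ and $t>0$,*
$$\|\hat\beta(t)-\beta^\circ(t)\|\le C\,\omega\big(B(t),V(t)\big).$$

*Proof.* Take $m=2$. Then $s\le B$, and $\Delta\le3V$ by (5). ∎

Whenever the stochastic error is negligible compared with the bias, so is the distance between the two paths. No lower bound on the $|p_i|$ is needed.

### 5.2 Estimation risk at any noise level

When $B$ and $V$ are comparable, the oracle must take the noise into account. Suppose $\varepsilon\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$. Let $\bar Q_{[t]}$ be the polynomial of Section 2.3 for the deterministic measure
$$\bar\mu=\sum_i\lambda_i(p_i^2+\sigma^2)\,\delta_{\lambda_i}.$$
The estimator $\bar\beta(t)=f_{\bar Q_{[t]}}(X^TX)X^TY$ is linear in $Y$, and its risk is
$$\mathcal R(t)=\sum_i\frac{\bar Q_{[t]}(\lambda_i)^2\,p_i^2+\sigma^2\big(1-\bar Q_{[t]}(\lambda_i)\big)^2}{\lambda_i}.$$
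Define an effective dimension and a scale by
$$\mathcal D(t)=\sum_i\Big(1+\frac{p_i^2}{\sigma^2}\Big)\frac{t\lambda_i}{(1+t\lambda_i)^{2m}},\qquad\bar s(t)^2=\sigma^2t\,\mathcal D(t).$$

**Theorem 5.2.** *For every $X$, $\beta^*$, $\sigma$ and $t>0$,*
$$\mathbb E\|\hat\beta(t)-\bar\beta(t)\|^2\le\frac{C\,\bar s(t)^2}{\log(2+\mathcal D(t))}.$$
*Hence*
$$\left|\big(\mathbb E\|\hat\beta(t)-\beta^*\|^2\big)^{1/2}-\mathcal R(t)^{1/2}\right|\le\frac{C\,\bar s(t)}{\sqrt{\log(2+\mathcal D(t))}} .$$

For $m\ge2$, $\bar s(t)^2$ is at most the estimation risk of ridge regression with penalty $1/t$. Also, $C\,\mathcal D(t)$ is at least the number of eigenvalues in $[1/(2t),2/t]$. So along any sequence of problems with $\mathcal D(t)\to\infty$, PLS differs from an explicit linear estimator by a vanishing fraction of the ridge risk.

### 5.3 Sample and population PLS

Let $(x_i,y_i)_{i\le n}$ be independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$. No model is assumed. Let $\beta(t)$ be the path of the system $(\mathbb E\,xx^T,\mathbb E\,xy)$, and $\hat\beta(t)$ the path of its empirical version $(\hat A,\hat b)$.

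**Corollary 5.3.** *Suppose that $\mathbb E\|x\|^4$, $\mathbb E\,y^2\|x\|^2$ and $\|\beta_\infty\|$ are at most $1$. Let $0<\delta<\frac12$ and $n\ge2$. With probability at least $1-4n^{-\delta}$,*
$$\sup_{t\le n^{1/2-\delta}}\|\hat\beta(t)-\beta(t)\|\le\frac C{\sqrt{\delta\log n}} .$$

*Proof.* The variable $Z=\|\hat b-b\|+\|\hat A-A\|$ satisfies $\mathbb EZ^2\le4/n$. So $Z\le n^{(\delta-1)/2}$ with the stated probability. On this event (6) gives $\Delta(t)\le4n^{-\delta/2}$, while $s(t)\le1$. ∎

### 5.4 Clustered eigenvalues and rounding errors

Blazère et al. (2014) observe that a design with $k$ tight clusters of eigenvalues behaves like one with $k$ distinct eigenvalues. For the path, this holds however far apart the clusters are.

**Corollary 5.4.** *Let $\tilde A$ be obtained by replacing each $\lambda_i$ by one of $k$ centres $\tilde\lambda_i$, with $|\lambda_i-\tilde\lambda_i|\le\delta\tilde\lambda_i$ and $0<\delta\le\frac12$. The path of $(\tilde A,b)$ has at most $k$ segments, and*
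$$\sup_{t\ge0}\|\beta(t)-\tilde\beta(t)\|\le\frac{C\,\|\beta_\infty\|}{\sqrt{\log(1/\delta)}} .$$

*Proof.* By (5), $\Delta(t)\le2\delta\|\beta_\infty\|$ for all $t$. ∎

Now run $k$ steps of the Lanczos recurrence on $(A,b)$ in floating-point arithmetic, without reorthogonalization. Let $L_k$ be the computed basis, $T_k$ the computed tridiagonal matrix and $\mathbf u$ the unit roundoff. If $\|b\|=1$, exact arithmetic would give $\beta_k=L_kT_k^{-1}e_1$.

**Theorem 5.5.** *There are absolute constants $C_0$ and $C$ with the following property. If $\|b\|=1$, the spectrum of $A$ lies in $[1/\kappa,1]$, and $\mathbf u\le(2pk\kappa)^{-C_0}$, then*
$$\inf_{t\ge0}\|L_kT_k^{-1}e_1-\beta(t)\|\le\frac{C\,\|\beta_\infty\|}{\sqrt{\log(1/\mathbf u)}} .$$

The hypothesis asks only for $O(\log(2pk\kappa))$ digits, and the columns of $L_k$ may have lost all orthogonality.

## 6 Conclusion

The instability of PLS lies mostly in the position of the vertices along the path. The path itself is determined by a minimization over a fixed class of functions, and it depends on the data with a universal modulus of continuity of exact order $1/\sqrt{\log(1/\delta)}$.

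We have not optimized the constants, so Theorem 5.5 is not a numerical guarantee in double precision. We also do not claim that the rates of Section 5 are optimal for each particular kind of perturbation.

## 7 Proofs

### 7.1 Proof of Theorem 3.1

Write $Q=Q_{[t]}$. If $t\ge\rho_d$, then $Q$ vanishes on the support of $\nu$ and the claims are trivial. Otherwise take $k$ with $\rho_k<t\le\rho_{k+1}$, so that $Q$ has degree $k+1$. Since $e^{-\gamma x}=\lim_N(1-\gamma x/N)^N$, it suffices to treat polynomials $R$.

*Low degree.* Suppose $\deg R\le k+2$. The polynomials $R$ and $Q$ agree to first order at $0$, so $R-Q=x^2P$ with $P\in\mathcal P_k$. The coefficient of $x^k$ in $P$ is that of $x^{k+2}$ in $R$. It is zero or has the sign $(-1)^k$, which is also the sign of the leading coefficient of $Q_k$. Therefore
$$\int(R-Q)Q\,d\nu=\int PQ\,d\mu=(1-\alpha)\int PQ_k\,d\mu\ge0. \tag{7}$$

*Reduction to low degree.* Fix $N\ge1$ and $\delta>0$, and let $\varphi(y)=y_+^2/(y_++\delta)$. This function is $C^1$ and nondecreasing, vanishes for $y\le0$, and satisfies $y-\delta\le\varphi(y)\le y_+$. Put $x_0=1/(2t)$ and
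$$J(R)=\int\varphi(RQ)\,d\nu+\delta R(x_0).$$
The polynomials in $\mathcal G_t$ of degree at most $N$ form a compact set. Let $R_*$ minimize $J$ on it.

Suppose that a polynomial $W$ satisfies $W(x_0)>0$, and $WQ\ge0$ wherever $R_*Q>0$. Then $J(R_*-\tau x^2W)$ has a negative derivative at $\tau=0$. By minimality, the curve $R_*-\tau x^2W$ cannot stay in the compact set for all small $\tau>0$. We apply this twice, noting that all roots of $R_*$ and $Q$ are at least $1/t>x_0$.

* If two positive steps of $R_*$ equal $\gamma$, replace them by $\gamma\pm\sqrt\tau$. This gives such a curve, with $W=R_*/(1-\gamma x)^2$. Hence the roots of $R_*$ are simple.
* If $\deg R_*\ge k+3$, take $W=Q$. For small $\tau$, the polynomial $R_*-\tau x^2Q$ has the same degree as $R_*$, simple positive roots, and the same value and slope at $0$. It therefore stays in the set. Hence $\deg R_*\le k+2$.

Thus (7) applies to $R_*$. For every $R$ in the compact set we have $0<R(x_0)\le1$, and so
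$$\int(RQ)_+\,d\nu+\delta\ \ge\ J(R)\ \ge\ J(R_*)\ \ge\ \int Q^2\,d\nu-\delta\,\nu(\mathbb R).$$
Letting $\delta\to0$ proves the first claim. Inequality (4) follows by integrating the pointwise bound $(R-Q)^2\le2\big(R^2+Q^2-2(RQ)_+\big)$. ∎

### 7.2 Three estimates along the path

The first estimate is a variant of an argument of Nemirovskii (1986). The other two are discrete counterparts of standard bounds for Krein strings.

**Lemma 7.1.**

(a) *For $t>0$, $h(t-)^2\le e^2\int e^{-2tx}\,d\mu$.*

(b) *For $0\le t\le1$, $\int Q_{[t]}^2\,(1+x)^{-1}d\mu\le e\,h(t)^2$.*

(c) *For $0\le t_1<t_2\le\rho_d$ and $y>0$,*
$$\log\frac{Q_{[t_2]}(-y)}{Q_{[t_1]}(-y)}\le\Big[y(t_2-t_1)\Big(1+2\log\frac{h(t_1)}{h(t_2-)}\Big)\Big]^{1/2}.$$

*Proof.* (a) We may assume $\rho_k<t\le\rho_{k+1}$ with $k<d$. Let $\theta$ be the smallest root of $Q_{k+1}$, and $w$ its weight in the $(k+1)$-point Gauss quadrature of $\mu$. Put $P=Q_{k+1}/(1-x/\theta)$. By (2) and the Cauchy–Schwarz inequality,
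$$h_k^2\le\int P^2\,d\mu=wP(\theta)^2 .$$
The inequality $1-y\le e^{-y}$ gives $0<P(\theta)\le e^{1-\theta\rho_{k+1}}\le e^{1-\theta t}$. Gauss quadrature underestimates the integral of a function whose even derivatives are positive. Hence $we^{-2t\theta}\le\int e^{-2tx}d\mu$.

(b) We may assume $\rho_k\le t<\rho_{k+1}$ with $k<d$. Write $Q=Q_{[t]}$, $S=S_k$ and $a=Q(-1)/S(-1)$. Since $S(-1)\ge1$ and $Q(-1)\le e^t$, we have $0<a\le e$.

The polynomial $P=(Q-aS)/(1+x)$ satisfies $P(0)=1-a$ and $P+(t-\rho_k)S\in\mathcal P_{k-1}$. Moreover
$$\frac{Q^2}{1+x}=PQ+aPS+\frac{a^2S^2}{1+x}.$$
By (2) and (3), the integral is at most
$$-(t-\rho_k)(1-\alpha)h_k^2+a(1-a)h_k^2+a^2h_k^2\le ah_k^2 .$$

(c) On $[\rho_k,\rho_{k+1})$ put $\psi(t)=S_k(-y)/Q_{[t]}(-y)$. Then
$$\partial_t\log Q_{[t]}(-y)=y\psi,\qquad\psi'=-y\psi^2 .$$
With $q=h_k^2/h_{k-1}^2$ we have $S_k=qS_{k-1}+(1-q)Q_k$. So at time $\rho_k$ the value $\psi$ is replaced by $q\psi+1-q$. It follows that $0<\psi\le1$, and that this jump is at most $1-q\le\log(1/q)$. Summing the jumps gives
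$$y\int_{t_1}^{t_2}\psi^2\,dt\le1+2\log\frac{h(t_1)}{h(t_2-)} .$$
The Cauchy–Schwarz inequality concludes the proof. ∎

### 7.3 Damping the residual polynomials

The polynomial $Q_{[t]}$ can be huge away from the support of $\mu$, so it cannot be applied to a perturbed system. We replace it by an almost optimal function of controlled size.

Replacing $(A,b)$ by $(tA,tb)$ turns time $t$ into time $1$, without changing the point of the path or the values of $s$ and $\Delta$. We therefore work at time $1$. For $R\in\mathcal G_1$ put
$$\mathcal E_\mu(R)=\|R\|_\nu^2-\|Q_{[1]}\|_\nu^2,$$
which is nonnegative by Theorem 3.1. Put also
$$s_\mu^2=\int\frac{d\mu}{(1+x)^{2m}},\qquad G_\mu(z)=\int\frac{d\mu}{(1+x)^{2m-1}(x+z)} .$$

Let $\Omega=\{\zeta:|\arg(\zeta+\frac12)|\le\frac\pi4\}$. Its boundary $\Gamma$ stays away from $0$ and satisfies $-\Gamma\subset\mathcal S$. For $0<\eta\le\frac12$, we call $R$ *$\eta$-tame* if
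$$|R(\zeta)|\le\exp(C/\eta-\eta|\zeta|/4)\qquad(\zeta\in\Omega).$$

**Lemma 7.2.** *Suppose $s_\mu\le1$. Let $0\le t<1$ with $t\le\rho_d$, and put $c=1-t$ and $R=Q_{[t]}e^{-cx}\in\mathcal G_1$. Let $D=1+(\log(1/h(t-)))_+$, with $D=1$ if $t=0$. Then*
$$\mathcal E_\mu(R)\le13\,c\,h(t)^2,\qquad\log|R(\zeta)|\le CD/c-c|\zeta|/4\quad(\zeta\in\Omega).$$

*Proof.* Put $E(\tau)=\|Q_{[\tau]}\|_\nu^2$ and $r(\tau)=\int Q_{[\tau]}\,x^{-1}d\mu$. By (2) and (3), $r'=-h^2$ and $E'=-2r$. Hence $E(t)-E(1)\le2c\,r(t)$.

Since $(1-Q_{[t]})/x=f_{Q_k}+(t-\rho_k)S_k$, (3) also gives
$$r(t)-\int Q_{[t]}^2\,x^{-1}d\mu=(t-\rho_k)(1-\alpha)h_k^2\le h(t)^2 .$$
(For $t=\rho_d$ both sides vanish.) Therefore
$$\mathcal E_\mu(R)\le2c\,h(t)^2+\int Q_{[t]}^2\,\frac{e^{-2cx}-1+2cx}{x^2}\,d\mu .$$
The fraction is at most $\min(2c^2,2c/x)\le4c/(1+x)$. Lemma 7.1(b) and $2+4e<13$ give the first claim.

For $0<\tau\le1$ we have $(1+x)^me^{-\tau x}\le(m/\tau)^m$. So Lemma 7.1(a) gives
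$$h(\tau)\le e\,(m/\tau)^m. \tag{8}$$
Apply Lemma 7.1(c) to the intervals $[2^{-i},2^{1-i}]\cap[0,t]$ and sum:
$$\log Q_{[t]}(-y)\le C\sum_{i\ge1}\sqrt{y\,2^{-i}(i+D)}\le C\sqrt{Dy}.$$
Now $|Q_{[t]}(\zeta)|\le Q_{[t]}(-|\zeta|)$, and $\operatorname{Re}\zeta\ge|\zeta|/2-1$ on $\Omega$. Thus
$$\log|R(\zeta)|\le C\sqrt{D|\zeta|}-c|\zeta|/2+1,$$
which implies the second claim. ∎

**Proposition 7.3.** *For every $\mu$ and every $0<\eta\le\frac12$, there is an $\eta$-tame $R\in\mathcal G_1$ with $\mathcal E_\mu(R)\le C\eta\,s_\mu^2$.*

*Proof.* If $\mu=0$, take $R=e^{-x}$. Otherwise normalize $s_\mu=1$, which does not change the polynomials.

Let $t$ be the first time in $[0,1-\eta]$ at which $(1-t)h(t)^2\le\eta$, or $t=1-\eta$ if there is none. Then $t\le\rho_d$ and $c=1-t\ge\eta$. In both cases $c\,h(t)^2\le C\eta$, using (8) in the second case.

If $t>0$, the choice of $t$ gives $h(t-)^2\ge\eta/c$. So $D\le1+\frac12\log(c/\eta)\le c/\eta$, and this also holds for $t=0$. Lemma 7.2 concludes the proof. ∎

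**Proposition 7.4.** *Let $R$ be entire and $\eta$-tame, with $R(0)=1$.*

(a) *There is a complex measure $\pi_R$ on $\mathcal S$, of total variation at most $e^{C/\eta}$, such that $f_R(x)=\int(x+z)^{-1}d\pi_R(z)$ for all $x\ge0$.*

(b) *If also $R\in\mathcal G_1$, then for any two spectral measures $\mu,\tilde\mu$,*
$$\mathcal E_{\tilde\mu}(R)\le\mathcal E_\mu(R)+C\eta\,s_{\tilde\mu}^2+e^{C/\eta}\int_\Gamma|G_\mu(-\zeta)-G_{\tilde\mu}(-\zeta)|\,e^{-\eta|\zeta|/4}\,|d\zeta| .$$

*Proof.* (a) The function
$$f_R(\zeta)-\frac1{\zeta+1}=\frac1{\zeta(\zeta+1)}-\frac{R(\zeta)}\zeta$$
is analytic on $\Omega$ and is $O(|\zeta|^{-2})$ at infinity. Its norm in $L^1(\Gamma)$ is at most $e^{C/\eta}$. Apply Cauchy's formula to it, and add a unit mass at $z=1$.

(b) Let $\tilde R$ be given by Proposition 7.3 for $\tilde\mu$. The function $g=(R^2-\tilde R^2)/x^2$ is entire, because $R$ and $\tilde R$ agree to first order at $0$. We have the identity
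$$\mathcal E_{\tilde\mu}(R)=\mathcal E_{\tilde\mu}(\tilde R)+\mathcal E_\mu(R)-\mathcal E_\mu(\tilde R)+\int g\,d(\tilde\mu-\mu),$$
in which $\mathcal E_\mu(\tilde R)\ge0$. On $\Gamma$, tameness gives $|(1+\zeta)^{2m-1}g(\zeta)|\le e^{C/\eta-\eta|\zeta|/4}$. Write Cauchy's formula for $(1+x)^{2m-1}g(x)$ and integrate it against $(1+x)^{1-2m}d(\tilde\mu-\mu)$. This bounds the last term as stated. ∎

### 7.4 Proof of Theorem 4.1

Take $t=1$, so that $s=s_\mu$. Define
$$F_j(z)=(I+A)^{1-j}(A+z)^{-1}b-(I+\tilde A)^{1-j}(\tilde A+z)^{-1}\tilde b .$$
Then $F_{j+1}(z)=(F_j(1)-F_j(z))/(z-1)$. The disc $|z-1|\le\frac12$ lies in $\mathcal S$. By induction and the maximum principle, $\|F_j\|\le4^{j-1}\Delta$ on $\mathcal S$. In particular $s_{\tilde\mu}\le s+C\Delta$.

Next,
$$G_\mu(z)=\big[(I+A)^{-m}b\big]^T\big[(I+A)^{1-m}(A+z)^{-1}b\big],$$
and by (5) the two factors have norms at most $s$ and $3s$. Hence $|G_\mu-G_{\tilde\mu}|\le C\Delta(s+\Delta)$ on $\mathcal S$.

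Let $R$ be given by Proposition 7.3 for $\mu$. By (1), (4) and Proposition 7.4(b),
$$\|\beta(1)-f_R(A)b\|^2+\|\tilde\beta(1)-f_R(\tilde A)\tilde b\|^2\le C\eta(s+\Delta)^2+e^{C/\eta}\Delta(s+\Delta).$$
By Proposition 7.4(a), $\|f_R(A)b-f_R(\tilde A)\tilde b\|\le e^{C/\eta}\Delta$.

If $\Delta=0$, let $\eta\to0$. Otherwise put $M=\log(2+s/\Delta)$, so that $\Delta/(s+\Delta)\le2e^{-M}$. For a constant $C_1$ and all $\eta\le\frac12$ we have proved
$$\|\beta(1)-\tilde\beta(1)\|^2\le C(s+\Delta)^2\left(\eta+e^{C_1/\eta-M}\right).$$
The choice $\eta=\min(\frac12,2C_1/M)$ makes the last bracket at most $C/M$. ∎

### 7.5 Proof of Theorem 4.2

Let $\ell$ be a large integer, and index the coordinates by $j=0,\dots,2\ell^2$. Let $A$ be diagonal, with a small entry $\lambda_0>0$ and $\lambda_j=j^2$ for $j\ge1$. Put

* $b_j=\tilde b_j=1$ for $0\le j\le\ell^2$, $j\ne\ell$;
* $b_\ell=\tilde b_\ell=1/\ell$;
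* $b_j=0$ and $\tilde b_j=(2/3)^{\ell^2}$ for $j>\ell^2$.

Then $\Delta(14)\le(2/3)^{\ell^2}$, and $13\le s(14)\le15$ for small $\lambda_0$. The two measures have $N+1$ atoms, with $N=\ell^2$ and $N=2\ell^2$ respectively.

*The last vertex before $\beta_\infty$.* We compute $Q_N$ for either system in the limit $\lambda_0\to0$, writing $b_j$ for its coefficients. The limit exists because $Q_N$ is continuous in the moments. Let $\Pi(x)=\prod_{j=1}^N(1-x/j^2)$ and $D_j=j^2\Pi'(j^2)$. Then
$$|D_j|=\frac{(N+j)!\,(N-j)!}{2\,N!^2}=\frac12\prod_{i=1}^j\Big(1+\frac j{N-j+i}\Big)\ge\frac12\Big(1+\frac jN\Big)^j. \tag{9}$$

The weights $b_j^2Q_N(\lambda_j)$ annihilate $\mathcal P_{N-1}$. They are therefore proportional to the divided difference weights $1/(x\Pi)'(\lambda_j)$. Since $b_0=Q_N(0)=1$, this and Lagrange interpolation give
$$Q_N(j^2)=\frac1{b_j^2D_j},\qquad\rho_N=\sum_{j=1}^N\frac1{j^2}\Big(1+\frac1{b_j^2D_j^2}\Big).$$
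By (9), $b_j|D_j|\ge\frac12$ for $j\ne\ell$, and $\ell\,b_\ell|D_\ell|\ge\frac12$. So $\rho_N\le5\pi^2/6+4<13$ for both systems.

Formula (9) also shows that, as $\ell\to\infty$, $|D_\ell|\to e/2$ for the first system and $|\tilde D_\ell|\to\sqrt e/2$ for the second. The coordinates of index $\ell$ of the two vertices thus differ by
$$\frac1\ell\Big|\frac1{D_\ell}-\frac1{\tilde D_\ell}\Big|>\frac{0.47}\ell \tag{10}$$
for large $\ell$.

*Comparison of the paths.* Fix such an $\ell$ and let $\lambda_0\to0$. On the last segment, $Q_{[t]}=(1-\alpha)Q_N$ on the support of the measure. Since $\rho_{N+1}\ge1/\lambda_0$, the point $\beta(14)$ lies on this segment with $\alpha\to0$. Its coordinate of index $0$ tends to $14$.

Suppose $\|\tilde\beta(t)-\beta(14)\|\le\frac12$. Then the coordinate of index $0$ of $\tilde\beta(t)$ lies in $(13,15)$. For $t\le13$ this coordinate is at most $t$, so $\tilde\beta(t)$ lies on the last segment of its path. There this coordinate is at least $\alpha/\lambda_0$, so $\alpha\le15\lambda_0$.

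By (10), the distance between the two points is at least $0.4/\ell$ when $\lambda_0$ is small enough. Finally $\log(1/\Delta(14))\ge\ell^2\log\frac32$, and $0.4\sqrt{\log(3/2)}>\frac14$. ∎

### 7.6 Proof of Theorem 5.2

Multiplying $X$ and $Y$ by $\sqrt t$, we may take $t=1$. The measure of the data is $\hat\mu=\sum_i\lambda_i\hat p_i^2\delta_{\lambda_i}$. It has mean $\bar\mu$, and $\mathbb E\,s_{\hat\mu}^2=s_{\bar\mu}^2=\bar s^2$.

The variables $\hat p_i^2$ are independent, with variances at most $4\sigma^2(p_i^2+\sigma^2)$. By (5), for $z\in\mathcal S$,
$$\mathbb E|G_{\hat\mu}(z)-G_{\bar\mu}(z)|^2\le36\,\sigma^2\sum_i\frac{\lambda_i^2(p_i^2+\sigma^2)}{(1+\lambda_i)^{4m}}\le9\,\sigma^2\bar s^2 .$$
Since also $|G_\mu|\le3s_\mu^2$, we get
$$\mathbb E|G_{\hat\mu}(z)-G_{\bar\mu}(z)|\le C\bar s^2(2+\mathcal D)^{-1/2}.$$

Let $R$ be the deterministic function given by Proposition 7.3 for $\bar\mu$. Taking expectations in Proposition 7.4(b) and using (4),
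$$\mathbb E\|\hat Q_{[1]}-R\|_{\hat\nu}^2\le C\bar s^2\left(\eta+e^{C/\eta}(2+\mathcal D)^{-1/2}\right).$$
Because $R-\bar Q_{[1]}$ is deterministic,
$$\mathbb E\|R-\bar Q_{[1]}\|_{\hat\nu}^2=\|R-\bar Q_{[1]}\|_{\bar\nu}^2\le C\eta\,\bar s^2 .$$
Choose $\eta$ as in Section 7.4, with $M=\frac12\log(2+\mathcal D)$, and apply (1). The second claim is the triangle inequality in $L^2$. ∎

### 7.7 Proof of Theorem 5.5

Take $m=1$. Continue the computation up to step $K=k+\lceil C\kappa^2\log(1/\mathbf u)\rceil$, and call the results $L$ and $T$. If the recurrence terminates earlier, let $K$ be its last step; the vector $w$ below is then zero.

We write $\approx$ when a difference has norm at most $\mathbf u\,(2pK\kappa)^C$. For $C_0$ large, such errors remain below $\mathbf u^{1/2}$ after multiplication by the fixed powers of $2pK\kappa$ which occur below.

Let $U$ be the strictly upper triangular part of $L^TL$. Paige (1976, 1980) proved that, for a vector $w$ with $\|w\|\le2$,
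$$Le_1\approx b,\qquad AL\approx LT+we_K^T,\qquad L^TL\approx I+U+U^T,\qquad TU-UT\approx L^Twe_K^T .$$
He also proved that the spectrum of $T$ lies in $[1/\kappa,1]$ up to an error of the same order. It therefore lies in $[1/(2\kappa),2]$.

We use tildes for the system $(T,e_1)$. Its $k$-th PLS estimator is $y=(T_k^{-1}e_1,0)$, at time $\tilde\rho_k=\operatorname{tr}T_k^{-1}\in[\frac12,2k\kappa]$. The residual $r=e_1-Ty=\tilde Q_k(T)e_1$ is a multiple of $e_{k+1}$ (zero if $K=k$), of norm at most $C\kappa$. We must locate $Ly$.

*Resolvent relations.* This step is in the spirit of Knizhnerman (1996). Let $H_z=(T+z)^{-1}$ for $|\arg z|\le3\pi/4$.

On $[1/(2\kappa),2]$ the quadratic $|x+z|^2$ varies by a factor at most $C\kappa^2$. Expanding its reciprocal in a geometric series shows that $H_z\approx P(T)$ for a polynomial $P$ of degree $O(\kappa^2\log(1/\mathbf u))$. Since $T$ is tridiagonal, $we_K^TH_ze_j\approx0$ for $j\le k+1$. Paige's relations now give
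$$(A+z)^{-1}Le_j\approx LH_ze_j,\qquad UH_ze_j\approx H_zUe_j\qquad(j\le k+1). \tag{11}$$
As $Ue_1=0$, we get $UH_ze_1\approx0$, and hence
$$b^T(A+z_1)^{-1}(A+z_2)^{-1}b\approx e_1^TH_{z_1}H_{z_2}e_1. \tag{12}$$

Now let $0<z\le1/\tilde\rho_k$, so that $\tilde Q_k(-z)\le e$. The vector $H_zr-\tilde Q_k(-z)H_ze_1$ is supported on the first $k$ coordinates, where $r^TU$ vanishes. Thus $r^TUH_zr\approx0$. By (11), $r^TH_zUr\approx0$ as well, and
$$(Lr)^T(A+z)^{-1}Lr\approx r^TH_zr. \tag{13}$$

*Choice of the damping.* Let $s=2\|A^{-1}b\|$. By (12), $\|T^{-1}e_1\|\le s$. Lemma 7.1(a) then shows that
$$\xi=\tilde\rho_k\,\tilde h(\tilde\rho_k-)/s\in(0,1].$$
Put $\eta=C_1/\log(1/\mathbf u)$, where $C_1$ is chosen so that the factors $e^{C/\eta}$ below are at most $\mathbf u^{-1/4}$. Let $c=\eta\log(e/\xi)\ge\eta$.

If $c>\frac12$, then $\xi\le e\,\mathbf u^{1/(2C_1)}$. Lemma 7.1(b), after rescaling time by $\tilde\rho_k$, gives $\|r\|\le(2K\kappa)^C\xi$. Moreover $\beta_\infty-Ly\approx A^{-1}Lr$. So for $C_0$ large, $Ly$ is within a fixed positive power of $\mathbf u$ of the end of the path, and we are done.

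If $c\le\frac12$, rescale both systems so that the time $\tilde\rho_k/(1-c)$ and the length $s$ become $1$. This changes the errors only by polynomial factors. Write $\tilde b$ for the rescaled $e_1$. Now $\tilde\rho_k=1-c$, and $\tilde h(\tilde\rho_k-)$ lies in $[\xi,2\xi]$.

By Lemma 7.2, $R=\tilde Q_ke^{-cx}$ is $\eta$-tame and $\mathcal E_{\tilde\mu}(R)\le Cc\,\xi^2\le C\eta$. Proposition 7.4(b), with the roles of the two measures exchanged, together with (12) and (4), gives
$$\|\beta(1)-f_R(A)b\|^2\le C\eta .$$

Let $\chi(x)=(1-e^{-cx})/x$, so that $f_R(T)\tilde b=y+\chi(T)r$. Apply Proposition 7.4(a) to $R$ and to $e^{-cx}$, and use (11):
$$\|f_R(A)b-Ly-\chi(A)Lr\|\le\mathbf u^{1/4}.$$
Finally $\chi(x)^2\le2c/(1+x)$. By (13) and Lemma 7.1(b),
$$\|\chi(A)Lr\|^2\le Cc\,\xi^2+\mathbf u^{1/2}\le C\eta .$$
These three bounds give $\|Ly-\beta(1)\|^2\le C\eta$, which is the claim in the rescaled units. ∎

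## References

Blazère, M., Loubes, J.-M., and Gamboa, F. (2014). PLS: a new statistical insight through the prism of orthogonal polynomials. arXiv:1405.5900.

Boulesteix, A.-L. and Strimmer, K. (2007). Partial least squares: a versatile tool for the analysis of high-dimensional genomic data. *Briefings in Bioinformatics*, 8:32–44.

Carson, E., Liesen, J., and Strakoš, Z. (2024). Towards understanding CG and GMRES through examples. *Linear Algebra Appl.*, 692:241–291.

Castelli, L., Gannaz, I., and Marteau, C. (2024). Regularization and prediction results for PLS regression. arXiv:2410.10237, revised 2026.

Chen, T. and Trogdon, T. (2023). Stability of the Lanczos algorithm on matrices with regular spectral distributions. arXiv:2302.14842.

Cook, R. D. and Forzani, L. (2019). Partial least squares prediction in high-dimensional regression. *Ann. Statist.*, 47:884–908.

Delaigle, A. and Hall, P. (2012). Methodology and theory for partial least squares applied to functional data. *Ann. Statist.*, 40:322–352.

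Eicke, B., Louis, A. K., and Plato, R. (1990). The instability of some gradient methods for ill-posed problems. *Numer. Math.*, 58:129–134.

Frank, I. E. and Friedman, J. H. (1993). A statistical view of some chemometrics regression tools. *Technometrics*, 35:109–135.

Greenbaum, A. (1989). Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. *Linear Algebra Appl.*, 113:7–63.

Hanke, M. (1995). *Conjugate Gradient Type Methods for Ill-Posed Problems*. Longman.

Helland, I. S. (1990). Partial least squares regression and statistical models. *Scand. J. Statist.*, 17:97–114.

Hucker, L. and Reiß, M. (2024). Early stopping for conjugate gradients in statistical inverse problems. arXiv:2406.15001.

Hucker, L., Reiß, M., and Stark, T. (2025). Comparing regularisation paths of (conjugate) gradient estimators in ridge regression. arXiv:2503.05542.

Kasahara, Y. (1975). Spectral theory of generalized second order differential operators and its applications to Markov processes. *Japan. J. Math.*, 1:67–84.

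Knizhnerman, L. A. (1996). The simple Lanczos procedure: estimates of the error of the Gauss quadrature formula and their applications. *Comput. Math. Math. Phys.*, 36:1481–1492.

Nemirovskii, A. S. (1986). The regularizing properties of the adjoint gradient method in ill-posed problems. *USSR Comput. Math. Math. Phys.*, 26(2):7–16.

Paige, C. C. (1976). Error analysis of the Lanczos algorithm for tridiagonalizing a symmetric matrix. *J. Inst. Math. Appl.*, 18:341–349.

Paige, C. C. (1980). Accuracy and effectiveness of the Lanczos algorithm for the symmetric eigenproblem. *Linear Algebra Appl.*, 34:235–258.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society.

Wold, S., Martens, H., and Wold, H. (1983). The multivariate calibration problem in chemistry solved by the PLS method. In *Matrix Pencils*, pages 286–293. Springer.
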